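# Optimal Weighting in Sparse Quantile Regression: The Exact Value of Many Inactive Covariates in a Gaussian Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariates with zero quantile regression coefficients can still improve efficiency, because they enter the optimal weights. We determine how much of this gain survives when the weights are unknown and the number $p$ of inactive covariates satisfies $p/n\to\kappa$. We assume that the active set is fixed and known, and that the inactive covariates are standard Gaussian, independent of the active ones, and affect the errors through one unknown index. Near any positive, Lipschitz error density of two-piece form, such as a symmetric density at the median, we find the exact local minimax bound for all but countably many $\kappa$. It lies on an explicit curve joining the bound with known weights to the bound without the inactive covariates. A weighted pseudo-Bayesian procedure attains it, with valid intervals, although its weights are not computed in polynomial time. The full gain is available if and only if $\kappa=0$, and in some models an arbitrarily large gain is lost entirely at an arbitrarily small $\kappa$.

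**Key words and phrases:** Increasing dimension, local asymptotic minimaxity, mutual information, optimal weighting, phase transition, working likelihood.

## 1. Introduction

Quantile regression is most efficient when each observation is weighted by its conditional error density at the quantile of interest (Newey and Powell, 1990). Li and He (2024) drew attention to a consequence for sparse models. A covariate that does not move the $\tau$th quantile may still move this density, so discarding it can cost efficiency even after perfect variable selection.

Let $\mathcal S$ be the active set and $\epsilon$ the error, and put
$$Q_{\mathcal S}=E\{X_{\mathcal S}X_{\mathcal S}^Tf_{\epsilon|X}^2(0)\},\qquad V_{\mathcal S}=E\{X_{\mathcal S}X_{\mathcal S}^Tf_{\epsilon|X_{\mathcal S}}^2(0)\}.$$
Their Proposition 1 gives a weighted posterior mean with asymptotic variance $\tau(1-\tau)Q_{\mathcal S}^{-1}$. Optimal weighting within the selected model gives $\tau(1-\tau)V_{\mathcal S}^{-1}$, and their inequality (3.9) states that $Q_{\mathcal S}^{-1}\preceq V_{\mathcal S}^{-1}$. These results take the dimension as fixed and the weights as known. In Section S1.6 of their supplement, poorly estimated weights perform worse than no weights.

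The present paper asks how far this gain extends when the inactive covariates are numerous. Under the Gaussian index model and the assumptions of Section 3.1, we obtain the following answers.

1. An explicit curve $Q_{\mathcal S}(q)$, $0\le q\le1$, joins $V_{\mathcal S}$ to $Q_{\mathcal S}$. When $p/n\to\kappa>0$, no estimator improves on the variance $\tau(1-\tau)Q_{\mathcal S}(q_\kappa)^{-1}$ in the local minimax sense. Here $q_\kappa<1$ solves a scalar optimization problem.
2. The weighted posterior mean with suitably learned weights attains this bound, and the sandwich intervals remain valid. When $p=o(n)$, it attains $\tau(1-\tau)Q_{\mathcal S}^{-1}$.
3. The gain can vanish beyond a finite critical ratio, and it can do so by a jump. If the error law is even in the index, the critical ratio is at most 4.

Earlier work on efficient quantile regression estimates the weights consistently. See Newey and Powell (1990) and Zhao (2001) for fixed dimensions, and Belloni, Chernozhukov and Kato (2019) for models that are also approximately sparse at neighboring quantile levels. In our regime the weights need not be consistently estimable.

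The closest efficiency theory that we know concerns Gaussian linear models with many instruments (Hahn, 2002; Chioda and Jansson, 2009); see also Newey and Windmeijer (2009). Jiang et al. (2022) and Celentano and Wainwright (2023) analyze particular estimators of treatment effects and population means with inconsistent nuisance estimates.

The number $q_\kappa$ comes from Barbier et al. (2019), who showed that it is the Bayes-optimal overlap for estimating an index. We use their theorem as an input. Our contribution is to show that it also determines the efficiency bound for a root-$n$ parameter. The difficulty is that an estimator need not work by estimating weights, and the usual least favorable submodel is not adapted to an unknown index. We replace that submodel with one obtained by Gaussian deconvolution.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Material contains the proofs.

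## 2. Problem setup

### 2.1 An index model for heterogeneity

Write $W=X_{\mathcal S}\in\mathbb R^d$ for the active covariates, including any intercept, and $Z=X_{\mathcal S^c}\in\mathbb R^p$ for the inactive ones. We observe $n$ independent copies of $(W,Z,Y)$, where
$$Y=W^T\beta+\epsilon,\qquad \epsilon\mid W,Z\ \sim\ f(\cdot\mid W,U),\qquad U=a^TZ. \tag{2.1}$$
The coefficient $\beta$, the unit vector $a$ and the density $f$ are unknown. Let $\phi_\tau(y)=\tau-1(y<0)$, $\rho_\tau(y)=y\phi_\tau(y)$ and $\omega=\tau(1-\tau)$.

Let $\mathcal F_L$ be the class of conditional densities with $\tau$th quantile zero that satisfy, for all arguments,
$$|f(y\mid w,u)-f(y'\mid w,u')|\le L(|y-y'|+|u-u'|),$$
$$f(y\mid w,u)\le L,\qquad f(0\mid w,u)\ge 1/L,\qquad \int|y|f(y\mid w,u)\,dy\le L.$$
We study efficiency near a reference pair $(\beta^0,f_0)$. With $\|f-f_0\|_1=E\int|f-f_0|(y\mid W,U)\,dy$, define
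$$\mathcal N_n=\{(\beta,f,a):\ \|\beta-\beta^0\|\le n^{-1/8},\ f\in\mathcal F_L,\ \|f-f_0\|_1\le n^{-1/8},\ \|a\|=1\}.$$
The direction $a$ is unrestricted in $\mathcal N_n$.

### 2.2 A curve between the two bounds

Let $U,N\sim N(0,1)$ and $W$ be independent, and let $\epsilon\sim f_0(\cdot\mid W,U)$ given all three. The optimal weight is $\zeta=\zeta(W,U)=f_0(0\mid W,U)$. For the noisy index $U_q=q^{1/2}U+(1-q)^{1/2}N$, define
$$\zeta_q(W,U_q)=E(\zeta\mid W,U_q),\qquad Q_{\mathcal S}(q)=E(WW^T\zeta_q^2).$$
Let $H_j$ be the orthonormal Hermite polynomials and $\alpha_j(w)=E\{\zeta(w,U)H_j(U)\}$. Since $E\{H_j(U)\mid U_q\}=q^{j/2}H_j(U_q)$,
$$Q_{\mathcal S}(q)=\sum_{j\ge0}q^jE\{WW^T\alpha_j^2(W)\}. \tag{2.2}$$
The curve is therefore continuous and nondecreasing, with $Q_{\mathcal S}(0)=V_{\mathcal S}$ and $Q_{\mathcal S}(1)=Q_{\mathcal S}$.

Write $I(\cdot\,;\cdot)$ for mutual information, and let
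$$\mathcal I(q)=I(U_q;W,\epsilon),\qquad c(q)=-\tfrac12\{q+\log(1-q)\}.$$
For $\kappa>0$, define
$$q_\kappa=\arg\max_{0\le q<1}\{\mathcal I(q)-\kappa c(q)\}, \tag{2.3}$$
and set $q_0=1$. For a fixed nonzero $b\in\mathbb R^d$, put $\sigma_\kappa^2=\omega\,b^TQ_{\mathcal S}(q_\kappa)^{-1}b$.

## 3. Efficiency with many inactive covariates

### 3.1 Assumptions

**Assumption 1** (Covariates). The law of $W$ is fixed and has bounded support, and $E(WW^T)$ is nonsingular. The vector $Z\sim N(0,I_p)$ is independent of $W$, and $p/n\to\kappa\in[0,\infty)$.

**Assumption 2** (Reference density). The density $f_0$ is positive and belongs to $\mathcal F_{L_0}$ for some $L_0<L$. It has the two-piece form $f_0(y\mid w,u)=\omega\,g\{\rho_\tau(y)\mid w,u\}$, where $g(\cdot\mid w,u)$ is a density on $[0,\infty)$.

**Assumption 3** (Uniqueness). If $\kappa>0$, the maximizer in (2.3) is unique.

The two-piece form says that $\phi_\tau(\epsilon)$ is independent of the covariates and of $R=\rho_\tau(\epsilon)$, jointly. At the median it means symmetry. For general $\tau$ it covers asymmetric Laplace errors whose scale depends on $(W,U)$. Only the reference density has to be of this form; the other members of $\mathcal N_n$ need not be. Assumption 3 excludes at most countably many $\kappa$, as shown in Section S1.

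### 3.2 A lower bound

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\kappa>0$. Let $T_n$ be any sequence of possibly randomized estimators, which may use knowledge of $\beta^0$ and $f_0$. For every $z>0$,*
$$\limsup_{n\to\infty}\ \inf_{\mathcal N_n}\ \mathrm{pr}\left(n^{1/2}|T_n-b^T\beta|\le z\sigma_\kappa\right)\le2\Phi(z)-1.$$

The laws in $\mathcal N_n$ satisfy the design and density conditions that Li and He impose in increasing dimensions, namely their Assumptions 2′ and 3. Theorem 1 therefore limits any extension of their Proposition 1 to unknown weights under those conditions, whatever the prior or the method.

### 3.3 Attaining the bound by weighted posterior inference

Given weights $\hat\zeta_i\ge0$, consider the weighted working likelihood of Li and He with a flat prior on the active coefficients:
$$p(\beta\mid\text{data})\propto\exp\Big\{-\sum_{i=1}^n\hat\zeta_i\rho_\tau(Y_i-W_i^T\beta)\Big\}.$$
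Let $\check\beta$ and $\check\Sigma$ be its mean and covariance. Following Yang, Wang and He (2016), put
$$\hat D=n^{-1}\sum_i\hat\zeta_i^2W_iW_i^T,\qquad \check\Sigma_{adj}=n\omega\,\check\Sigma\hat D\check\Sigma.$$

**Theorem 2.** *Suppose Assumption 1 holds. There is a randomized rule for computing weights from the data, depending only on $\tau,L,d$ and the sequence $(p_n)$, with the following property. For every $\beta^0$ and every $f_0$ satisfying Assumptions 2 and 3, along every sequence of parameters in $\mathcal N_n$:*

1. *Validity: $b^T(\check\beta-\beta)/(b^T\check\Sigma_{adj}b)^{1/2}\to N(0,1)$ in distribution.*
2. *Efficiency: $n\,b^T\check\Sigma_{adj}b\le\sigma_\kappa^2+o_{\rm pr}(1)$.*

Consequently $T_n=b^T\check\beta$ achieves equality in Theorem 1 for every $z$ and $b$. The rule knows neither $f_0$ nor $a$. The theorem remains true if the active set is first chosen by any consistent selector, since the two procedures then coincide with probability tending to one.

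### 3.4 The critical dimension

Define $\kappa_c=\sup_{0<q<1}\mathcal I(q)/c(q)$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $Q_{\mathcal S}\ne V_{\mathcal S}$. Then $\kappa_c>0$, and the following hold.*

1. *If $0<\kappa<\kappa_c$, then $Q_{\mathcal S}(q_\kappa)$ differs from both $V_{\mathcal S}$ and $Q_{\mathcal S}$. If $\kappa>\kappa_c$, it equals $V_{\mathcal S}$.*
2. *We have $\kappa_c<\infty$ if and only if $E(U\mid W,\epsilon)=0$. If $f_0$ is even in $u$, then $\kappa_c\le4$.*
3. *If $E(U\mid W,\epsilon)=0$ and $E(U^2\mid W,\epsilon)=1$, then $q_\kappa\ge\kappa/(4+\kappa)$ for $\kappa<\kappa_c$. The efficiency bound then jumps at $\kappa_c$.*

*Moreover, for any $\kappa_0>0$ and $M>0$, there is an asymmetric Laplace $f_0$, satisfying Assumption 2 for some $L$, with $Q_{\mathcal S}\succeq MV_{\mathcal S}$ and $\kappa_c<\kappa_0$.*

The conditions of part 3 hold, for example, when $g(r\mid u)=\{1-\pi(u)\}e^{-r}+2\pi(u)e^{-2r}$, where $\pi$ is a nonconstant Lipschitz function into $[0,1]$ that is orthogonal to $H_1$ and $H_2$.

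## 4. Concluding remarks

In model (2.1), the inactive covariates are worth exactly as much as one observed covariate whose squared correlation with the index is $q_\kappa$. The advantage that Li and He identified is fully available for $p=o(n)$, and for no positive limit of $p/n$.

Three questions remain open. Both proofs use the two-piece form of $f_0$, and we do not establish the formula at other reference densities. We also take the covariance of $Z$ as known. Finally, the weights come from an exhaustive search, and we do not know when a polynomial-time procedure can attain the bound.

# Supplementary Material

## S1. Review of some preliminary results

Constants $C$ do not depend on $n$. For $f\in\mathcal F_L$, applying the Lipschitz bound on $|y|\le M$ and Markov's inequality outside it, and then optimizing over $M$, gives
$$\int|f(y+s\mid w,u)-f(y\mid w,u')|\,dy\le C(|s|+|u-u'|)^{1/2}. \tag{S1.1}$$

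Let $\Gamma$ be a bounded random vector and $\xi=\lambda^{1/2}\Gamma+N$, where $N$ is standard Gaussian and independent of $\Gamma$ and of side information $\mathcal H$, jointly. With $C_\lambda=\mathrm{cov}(\Gamma\mid\mathcal H,\xi)$,
$$\frac{d}{d\lambda}I(\Gamma;\xi\mid\mathcal H)=\tfrac12E\,\mathrm{tr}\,C_\lambda,\qquad \frac{d}{d\lambda}E\,\mathrm{tr}\,C_\lambda=-E\,\mathrm{tr}\,C_\lambda^2. \tag{S1.2}$$
See Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009). The first identity needs only a finite second moment.

A *channel* $P=(P_u)$ is the conditional law of an output $O$ given $U=u$. By (S1.2),
$$\mathcal I_P(q):=I(U_q;O)=\frac12\int_0^{q/(1-q)}\Big\{\frac1{1+s}-E\,\mathrm{var}(U\mid O,s^{1/2}U+N)\Big\}ds. \tag{S1.3}$$
Thus $\mathcal I_P$ is continuous on $[0,1)$. If $I(U;O)<\infty$, then $I(U;O\mid U_q)=I(U;O)-\mathcal I_P(q)$, and $\mathcal I_P-\kappa c$ has a maximizer for every $\kappa>0$. The maximum is convex in $\kappa$, and each maximizer $q$ supplies the subgradient $-c(q)$. Since $c$ is strictly increasing, the maximizer is unique outside a countable set of $\kappa$.

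The *Bayesian model* for $P$ draws $a\sim N(0,I_p/p)$ and $Z_i\sim N(0,I_p)$ independently, and then draws $O_i\sim P_{a^TZ_i}$ independently for $i\le n$.

**Lemma 1** (Barbier et al., 2019). *Let $P$ have finitely many outputs and be continuous in $u$, and let $p/n\to\kappa\in(0,\infty)$. In the Bayesian model,*
$$n^{-1}I(a;O_{1:n}\mid Z_{1:n})\to\min_{0\le q<1}\{I(U;O\mid U_q)+\kappa c(q)\}. \tag{S1.4}$$
*If $P_u$ is not constant in $u$ and the minimizer $q$ is unique, then a posterior draw $a'$ satisfies $|a^Ta'|\to q$ in probability.*

These are their mutual information and overlap theorems for integer-valued outputs, specialized to the Gaussian prior. For that prior, their inner optimization is $\sup_{r\ge0}\{\log(1+r)-r(1-q)\}/2=c(q)$. Generating $O$ by inverting its distribution function gives the almost-everywhere continuous output map that they require.

**Lemma 2.** *The limit (S1.4) also holds for a channel with Euclidean output that is continuous in total variation and satisfies $\sup_u\mathrm{KL}(P_u\|\nu)<\infty$ for some probability measure $\nu$.*

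Under $f_0$, the channel with output $O=(W,R)$ satisfies Lemma 2. Take $\nu$ to be the product of the law of $W$ and the standard exponential law, and use the bounds in $\mathcal F_L$ together with (S1.1). The sign of $\epsilon$ is independent of $(U_q,O)$, so this channel has $\mathcal I_P=\mathcal I$.

Lemmas 2–4 are proved in Section S5.

## S2. Proof of Theorem 1

The following lemma supplies the least favorable direction.

**Lemma 3.** *Suppose Assumption 2 holds. For $0\le q<1$ and $\eta>0$, there is a bounded function $k(w,r,u)$ that is Lipschitz in $(r,u)$ uniformly in $w$, vanishes for $r\le r_0$ for some $r_0>0$, and satisfies*
$$\int k(w,r,u)g(r\mid w,u)\,dr=\zeta(w,u),\qquad E\big\{E(k\mid W,R,U_q)-\zeta_q\big\}^2\le\eta.$$

*Proof of Theorem 1.* By translation, take $\beta^0=0$. Put $q=q_\kappa$ and $v=Q_{\mathcal S}(q)^{-1}b$, and take $k$ from Lemma 3. Define
$$\Gamma=(W^Tv)\,k(W,R,U),\qquad J=E\{E(\Gamma\mid O,U_q)\}^2.$$
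As $\eta\to0$, we have $J\to v^TQ_{\mathcal S}(q)v=b^Tv$. We keep $\eta$ fixed until the end.

**Step I: A submodel.** For small $t$, let $Y$ have conditional density
$$f_0(y\mid w,u)\big[1+\theta_t(w,u)\phi_\tau(y)k\{w,\rho_\tau(y),u\}\big],\qquad \theta_t=\frac{\int_0^{tw^Tv}f_0(y\mid w,u)\,dy}{\omega\zeta(w,u)}. \tag{S2.1}$$
This integrates to one, because the sign and $R$ are independent under $f_0$. Since $k$ vanishes near $r=0$, the perturbation changes the mass of $(-\infty,tw^Tv]$ by exactly $-\theta_t\omega\zeta$. That mass is therefore $\tau$, and the regression coefficient is $\beta=tv$.

Draw $a\sim N(0,I_p/p)$, use the index $a^TZ$, and put $t=hn^{-1/2}$ with $h$ fixed. We absorb the factor $\|a\|=1+O_{\rm pr}(n^{-1/2})$ into the error density. The function $\phi_\tau k$ is bounded and Lipschitz in $(y,u)$, while $\theta_t$ and its Lipschitz constant in $u$ are $O(|t|)$. By $L_0<L$ and (S1.1), the resulting parameter lies in $\mathcal N_n$ with prior probability tending to one.

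We have $\theta_t=tw^Tv/\omega+O(t^2)$. Replacing (S2.1) by $f_0(1+t\phi_\tau\Gamma/\omega)$ costs $O(t^4)$ in squared Hellinger distance per observation, and hence $o(1)$ in total variation for the sample. We make this replacement.

Now the law of $(a,Z_{1:n},O_{1:n})$ does not depend on $t$. Given these variables, the signs $\phi_i=\phi_\tau(Y_i)$ have likelihood ratio $\prod_i(1+t\phi_i\Gamma_i/\omega)$ relative to $t=0$.

**Step II: What the data reveal about $\Gamma$.** Let $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_n)^T$. Give the statistician the additional observations $\xi_i=\lambda^{1/2}\Gamma_i+N_i$. Define
$$\mathcal G_\lambda=\sigma(Z_{1:n},O_{1:n},\xi_{1:n}),\qquad C_\lambda=\mathrm{cov}(\boldsymbol\Gamma\mid\mathcal G_\lambda),\qquad m_n(\lambda)=n^{-1}E\,\mathrm{tr}\,C_\lambda.$$
Integrating the second identity in (S1.2) yields some $\lambda_n\in[0,n^{-1/2}]$ with
$$E\,\mathrm{tr}\,C_{\lambda_n}^2\le Cn^{3/2}. \tag{S2.2}$$

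Let $I_n(\lambda)=n^{-1}I(a;O_{1:n},\xi_{1:n}\mid Z_{1:n})$. Then $I_n'=m_n/2$ is bounded and nonincreasing. For fixed $\lambda>0$, it follows that
$$I_n(\lambda)-I_n(0)\le C\lambda_n+\lambda m_n(\lambda_n)/2. \tag{S2.3}$$

Lemma 2 also applies to the channel with output $(O,\xi)$. Let $q(\lambda)$ minimize its objective in (S1.4). That objective differs from the one for $O$ by $O(\lambda)$ uniformly, so Assumption 3 gives $q(\lambda)\to q$ as $\lambda\to0$. Evaluating both objectives at $q(\lambda)$ and using (S1.2), we obtain
$$\lim_n\{I_n(\lambda)-I_n(0)\}\ \ge\ I(\Gamma;\xi\mid O,U_{q(\lambda)})\ \ge\ \frac\lambda2\big\{E\,\mathrm{var}(\Gamma\mid O,U_{q(\lambda)})-C\lambda\big\}.$$
The expected conditional variance is continuous in $q\in[0,1)$, because $\Gamma$ is bounded and the law of $(U,O,U_q)$ is continuous in total variation. Comparing with (S2.3) and letting $\lambda\to0$ gives
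$$\liminf_n m_n(\lambda_n)\ge E\,\mathrm{var}(\Gamma\mid O,U_q).$$

Write $\mathcal G=\mathcal G_{\lambda_n}$, $\bar{\boldsymbol\Gamma}=E(\boldsymbol\Gamma\mid\mathcal G)$ and $J_n=\|\bar{\boldsymbol\Gamma}\|^2/n$. Since $E\Gamma_1^2\to E\Gamma^2$, we conclude that
$$\limsup_n EJ_n\le J. \tag{S2.4}$$

**Step III: The likelihood ratio of the mixture.** Let $E_0$ denote expectation at $t=0$. Under this law, the signs are independent of each other and of $(\mathcal G,\boldsymbol\Gamma)$, with mean zero and variance $\omega$.

The likelihood ratio $L_h$ of the enlarged data is the average of $\prod_i(1+t\phi_i\Gamma_i/\omega)$ over the law of $\boldsymbol\Gamma$ given $\mathcal G$. We compare it with $\bar L_h=\prod_i(1+t\phi_i\bar\Gamma_i/\omega)$. For vectors $x,x'$ with bounded entries,
$$F(x,x'):=E_0\prod_i(1+t\phi_ix_i/\omega)(1+t\phi_ix_i'/\omega)=\exp\Big(\frac{h^2x^Tx'}{n\omega}\Big)+O(n^{-1}).$$
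Let $\boldsymbol\Gamma'$ be an independent copy of $\boldsymbol\Gamma$ given $\mathcal G$. Then
$$E_0(L_h-\bar L_h)^2=E\{F(\boldsymbol\Gamma,\boldsymbol\Gamma')-2F(\boldsymbol\Gamma,\bar{\boldsymbol\Gamma})+F(\bar{\boldsymbol\Gamma},\bar{\boldsymbol\Gamma})\}.$$
The conditional second moment of $(\boldsymbol\Gamma-\bar{\boldsymbol\Gamma})^T(\boldsymbol\Gamma'-\bar{\boldsymbol\Gamma})$ is $\mathrm{tr}\,C_{\lambda_n}^2$. That of $\bar{\boldsymbol\Gamma}^T(\boldsymbol\Gamma-\bar{\boldsymbol\Gamma})$ is at most $Cn(\mathrm{tr}\,C_{\lambda_n}^2)^{1/2}$. Both have expectation $o(n^2)$ by (S2.2). The three inner products in the display, divided by $n$, thus all equal $J_n+o_{\rm pr}(1)$. They are bounded, so $E_0(L_h-\bar L_h)^2\to0$.

Put $\Delta_n=\omega^{-1}n^{-1/2}\sum_i\phi_i\bar\Gamma_i$. A Taylor expansion gives $\log\bar L_h=h\Delta_n-h^2J_n/(2\omega)+o_{\rm pr}(1)$. The second moment of $\bar L_h$ is bounded, and so is each exponential moment of $\Delta_n$, by Hoeffding's lemma. Hence
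$$E_0\big|L_h-\exp\{h\Delta_n-h^2J_n/(2\omega)\}\big|\to0. \tag{S2.5}$$

**Step IV: The final bound.** Let $\pi_n$ be the infimum in the theorem, and put $z'=z\sigma_\kappa/(b^Tv)$. In the submodel, the event in the theorem says that $n^{1/2}T_n/(b^Tv)$ is within $z'$ of $h$. Averaging over $h\in[-M,M]$ and using (S2.5) with bounded convergence gives $\pi_n\le E_0\Psi_M(\Delta_n,J_n)+o(1)$, where
$$\Psi_M(\Delta,j)=\sup_x\frac1{2M}\int_{-M}^M1(|x-h|\le z')\,e^{h\Delta-h^2j/(2\omega)}\,dh.$$
This function is continuous and at most $e^{M|\Delta|}$.

Choose a subsequence along which $\pi_n$ tends to its upper limit and the bounded variables $J_n$ converge in law to some $J_\infty$. The conditional central limit theorem gives
$$(\Delta_n,J_n)\to\big((J_\infty/\omega)^{1/2}N,\ J_\infty\big)$$
in law, with $N$ independent of $J_\infty$.

For fixed $j$, the quantity $E\Psi_M\{(j/\omega)^{1/2}N,j\}$ is the best probability of locating a uniform $h\in[-M,M]$ to within $z'$ from one $N(h,\omega/j)$ observation. As $M\to\infty$, it tends to $2\Phi\{z'(j/\omega)^{1/2}\}-1$, also when $j=0$. This limit is increasing and concave in $j$. Jensen's inequality and (S2.4) therefore give
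$$\limsup_n\pi_n\le2\Phi\{z'(J/\omega)^{1/2}\}-1.$$
Finally let $\eta\to0$. Since $\sigma_\kappa^2=\omega b^Tv$, the argument of $\Phi$ tends to $z$. □

## S3. Proof of Theorem 2

### S3.1 The weights

Compute the ordinary quantile regression estimator $\tilde\beta$ of $Y$ on $W$ from $\lceil n^{1/2}\rceil$ pilot observations, and give these observations weight zero. The usual convexity argument gives $\tilde\beta-\beta=O_{\rm pr}(n^{-1/4})$. Throughout, we condition on a pilot sample with $\|\tilde\beta-\beta\|\le n^{-1/5}$.

For the remaining observations, put
$$\tilde\epsilon_i=Y_i-W_i^T\tilde\beta,\qquad \tilde R_i=\rho_\tau(\tilde\epsilon_i),\qquad \tilde O_i=(W_i,\tilde R_i).$$
By (S1.1), uniformly over $\mathcal N_n$,
$$\big\|\mathrm{law}(W,U,\tilde\epsilon)-\mathrm{law}_{f_0}(W,U,\epsilon)\big\|_1\le Cn^{-1/10}. \tag{S3.1}$$
Split these observations into $K=\lceil\log n\rceil$ nearly equal folds. The *training set* of a fold consists of the pairs $(Z_i,\tilde O_i)$ in the other folds. This combines cross-fitting (Schick, 1986) with the classical device of learning weights from residual magnitudes (Carroll, 1982).

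**Lemma 4.** *There are integers $m=m_n\to\infty$, with $m\le\log n$ for large $n$, and a randomized rule that does not depend on $(\beta,f,a)$ or $f_0$, with the following properties. The rule leaves a predetermined set of at least $n/(4m^{1/2})$ training observations unused, and returns a list $\mathcal L$ of at most $e^{2n/m}$ unit vectors. Under the conditions of Theorem 2,*
$$q':=\max_{a'\in\mathcal L}(a^Ta')^2\ge q_\kappa-o_{\rm pr}(1).$$

Fix continuous functions $\ell_1,\ell_2,\ldots:\mathbb R^{d+1}\to[1/L,L]$ that are dense among such functions under locally uniform convergence. Put $h=m^{-1/8}$. Among the functions $\ell(W,Z)=\ell_j(W,a'^TZ)$ with $j\le m$ and $a'\in\mathcal L$, let $\hat\zeta$ minimize the average, over the unused training observations, of
$$\ell(W_i,Z_i)^2-2\omega h^{-1}\ell(W_i,Z_i)\,1(\tilde R_i\le h). \tag{S3.2}$$
Each observation in the fold receives the weight $\hat\zeta_i=\hat\zeta(W_i,Z_i)$.

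### S3.2 Proof of the theorem

**Step I: Quality of the weights.** In this step, expectations are over a fresh observation with $\hat\zeta$ held fixed. The Lipschitz condition gives
$$|f(0\mid w,u)-\zeta(w,u)|^2\le2L\int|f-f_0|(y\mid w,u)\,dy,$$
so $f(0\mid W,U)\to\zeta$ in $L_2$. The event $\tilde R\le h$ confines $\tilde\epsilon$ to an interval of length $h/\omega$ containing zero. Hence (S3.2) has mean $E(\ell-\zeta)^2-E\zeta^2+o(1)$, uniformly in $\ell$. By Hoeffding's inequality and a union bound, the empirical criteria deviate from their means by $O_{\rm pr}(h^{-1}m^{-1/4})=o_{\rm pr}(1)$, uniformly over the candidates.

If $a^Ta'=\pm q^{1/2}$, then $E(\zeta\mid W,a'^TZ)=\zeta_q(W,\pm a'^TZ)$. The family $\{\zeta_q(w,\pm x):0\le q\le1\}$ is compact in $L_2$ by its Hermite expansion, so $\ell_1,\dots,\ell_m$ approximate it uniformly as $m\to\infty$.

Let $r(q)=E(\zeta-\zeta_q)^2$, which is nonincreasing. Let $\hat a$ be the selected direction and $\hat q=(a^T\hat a)^2\le q'$. Then
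$$r(\hat q)+E\{\hat\zeta-E(\zeta\mid W,\hat a^TZ)\}^2=E(\hat\zeta-\zeta)^2\le r(q')+o_{\rm pr}(1).$$
Both $r(\hat q)-r(q')$ and the second term on the left are therefore $o_{\rm pr}(1)$. By (2.2) and the boundedness of $W$, the former implies $Q_{\mathcal S}(q')-Q_{\mathcal S}(\hat q)=o_{\rm pr}(1)$. Consequently
$$E\{WW^T\hat\zeta f(0\mid W,U)\}=Q_{\mathcal S}(q')+o_{\rm pr}(1),\qquad E(WW^T\hat\zeta^2)=Q_{\mathcal S}(q')+o_{\rm pr}(1). \tag{S3.3}$$
These errors are bounded and obey the same estimates in every fold. Their averages over the folds are thus also $o_{\rm pr}(1)$.

**Step II: Quadratic expansion.** Now write $\phi_i=\phi_\tau(\epsilon_i)$, and define
$$S_n=n^{-1/2}\sum_i\hat\zeta_iW_i\phi_i,\qquad \Lambda_n(x)=\sum_i\hat\zeta_i\{\rho_\tau(\epsilon_i-n^{-1/2}W_i^Tx)-\rho_\tau(\epsilon_i)\}.$$
By the identity of Knight (1998),
$$\Lambda_n(x)+x^TS_n=\sum_i\hat\zeta_i\int_0^{n^{-1/2}W_i^Tx}\{1(\epsilon_i\le s)-1(\epsilon_i\le0)\}\,ds.$$
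Given its weight function, the terms in a fold are independent. Each has variance $O(n^{-3/2})$ and mean
$$(2n)^{-1}x^TE\{WW^T\hat\zeta f(0\mid W,U)\}x+O(n^{-3/2}).$$
By the triangle inequality over folds, the total fluctuation is $O_{\rm pr}(K^{1/2}n^{-1/4})$. In the same way, $\hat D$ is within $o_{\rm pr}(1)$ of the fold average of $E(WW^T\hat\zeta^2)$. Lemma 4 and (S3.3) now give, for each $x$,
$$\Lambda_n(x)=-x^TS_n+\tfrac12x^T\hat Dx+o_{\rm pr}(1),\qquad \hat D\succeq Q_{\mathcal S}(q_\kappa)-o_{\rm pr}(1)I_d. \tag{S3.4}$$

**Step III: Normality of the score.** The weights need not converge, so dependence between folds must be controlled. Let $\mu_i=E(\phi_i\mid Z_i,\tilde O_i)$. Under $f_0$, the sign is uncorrelated with every function of $(W,U,R)$. Also $E|\phi_i-\phi_\tau(\tilde\epsilon_i)|\le Cn^{-1/5}$. Testing against the sign of $\mu_i$ and using (S3.1) gives
$$E\mu_i^2\le E|\mu_i|\le Cn^{-1/10}.$$

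Because $E(\mu_i\mid W_i,Z_i)=0$, the terms $\hat\zeta_iW_i\mu_i$ in a fold are independent and centered given its weight function. Hence
$$n^{-1/2}\sum_i\hat\zeta_iW_i\mu_i=O_{\rm pr}(K^{1/2}n^{-1/20})=o_{\rm pr}(1).$$
Next condition on all the pairs $(Z_i,\tilde O_i)$ and on the external randomization. All weights are then fixed. The variables $\phi_i-\mu_i$ are independent, bounded and centered, with variances $\omega+O(|\mu_i|)$. The conditional Berry–Esseen theorem shows that $S_n=O_{\rm pr}(1)$ and
$$b^T\hat D^{-1}S_n/(\omega b^T\hat D^{-1}b)^{1/2}\to N(0,1). \tag{S3.5}$$

**Step IV: Posterior moments.** The posterior density of the local parameter $x$ is proportional to $e^{-\Lambda_n(x)}$. By passing to subsequences and using Skorokhod's representation, we may assume that $S_n$, $\hat D$ and the values of $\Lambda_n$ at rational points converge almost surely.

Convexity and (S3.4) then give locally uniform convergence of $\Lambda_n$ to a strictly convex quadratic. They also give $\Lambda_n(x)\ge\|x\|-C'$ for all $x$ and all large $n$, with a finite random $C'$. Dominated convergence yields
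$$n^{1/2}(\check\beta-\beta)=\hat D^{-1}S_n+o_{\rm pr}(1),\qquad n\check\Sigma=\hat D^{-1}+o_{\rm pr}(1).$$
Thus $n\check\Sigma_{adj}=\omega\hat D^{-1}+o_{\rm pr}(1)$. Parts 1 and 2 follow from (S3.5) and (S3.4), respectively. □

## S4. Proof of Corollary 1

Let $e_j=E[E\{H_j(U)\mid O\}]^2\le1$. Relative to $N(0,1)$, the conditional density of $U_q$ given $O$ has Hermite coefficients $q^{j/2}E\{H_j(U)\mid O\}$. Relative entropy from $N(0,1)$ is at least half the squared mean and at most $\log(1+\chi^2)$. With Jensen's inequality, this gives
$$\frac{qe_1}2\le\mathcal I(q)\le\log\Big(1+\sum_{j\ge1}q^je_j\Big),\qquad\text{while}\qquad c(q)=\sum_{j\ge2}\frac{q^j}{2j}\ge\frac{q^2}4. \tag{S4.1}$$

If $Q_{\mathcal S}\ne V_{\mathcal S}$, then $U$ and $O$ are dependent, so $e_j>0$ for some $j\ge1$. Hence $\mathcal I(q)>0$ for $q>0$, and $\kappa_c>0$. By definition of $\kappa_c$, we have $0<q_\kappa<1$ for $0<\kappa<\kappa_c$, and $q_\kappa=0$ for $\kappa>\kappa_c$. Part 1 follows from (2.2).

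If $e_1>0$, then $\mathcal I(q)/c(q)\to\infty$ as $q\to0$. If $e_1=0$, then $\mathcal I(q)\le\min\{q^2/(1-q),I(U;O)\}$, so the ratio is bounded. If $f_0$ is even in $u$, then $e_j=0$ for odd $j$, and comparing power series gives $\mathcal I(q)\le-\log(1-q^2)\le4c(q)$. This proves part 2.

In part 3, $e_1=e_2=0$. For $0<\kappa<\kappa_c$, the positive maximizer satisfies $\kappa q_\kappa^2/4\le\mathcal I(q_\kappa)\le q_\kappa^3/(1-q_\kappa)$, which gives the stated bound.

For the last assertion, take $0<\delta<1$ and
$$g(r\mid u)=\vartheta(u)e^{-\vartheta(u)r},\qquad \vartheta(u)=1+\delta^{-1}(1-|u|/\delta)_+.$$
Then $E\vartheta\le2$ and $E\vartheta^2\to\infty$ as $\delta\to0$. Since $Q_{\mathcal S}=\{E\vartheta^2/(E\vartheta)^2\}V_{\mathcal S}$, it remains to show that $\kappa_c\to0$.

The output depends on $U$ only through $\min(|U|,\delta)$. Hence $e_1=0$, and $e_j\to0$ for each $j\ge2$. For $q\le1/2$, (S4.1) gives $\mathcal I(q)/c(q)\le4\sum_{j\ge2}2^{2-j}e_j\to0$.

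For $q\ge1/2$, let $A=\{|U|<\delta\}$, and let $\mathrm{Ent}(A)$ be the entropy of its indicator. Data processing, the chain rule and the Gaussian capacity bound give
$$\mathcal I(q)\le\mathrm{Ent}(A)-\tfrac12\,\mathrm{pr}(A)\log(1-q).$$
After division by $c(q)$, this tends to zero uniformly on $[1/2,1)$. □

## S5. Proofs of the auxiliary lemmas

*Proof of Lemma 2.* Take nested finite partitions that generate the Borel sets, and let $[O]_m$ be the cell of $O$ in the $m$th partition. Put $D(u)=\mathrm{KL}(P_u\|\nu)$, and let $D_m(u)$ be the same divergence restricted to the partition. Then $D_m\uparrow D$, and $D$ is bounded.

Using $\nu$ conditioned on each cell as a reference law gives
$$0\le I(a;O_{1:n}\mid Z_{1:n})-I(a;[O_{1:n}]_m\mid Z_{1:n})\le nE(D-D_m)(a^TZ_1),$$
$$0\le I(U;O\mid U_q)-I(U;[O]_m\mid U_q)\le E(D-D_m)(U).$$
The law of $a^TZ_1$ tends to $N(0,1)$ in total variation. Apply Lemma 1 to $[O]_m$, and then let $m\to\infty$. □

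*Proof of Lemma 3.* Since $g$ is bounded, there is a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that vanishes near zero, equals one outside a bounded interval, and satisfies $\int\chi g\,dr\ge1/2$ for all $(w,u)$. For smooth $\psi$ with compact support in $\mathbb R^d\times(0,\infty)\times\mathbb R$, put
$$k_*=\frac{\zeta\chi}{\int\chi g\,dr},\qquad k_\psi=\psi-\chi\,\frac{\int\psi g\,dr}{\int\chi g\,dr}.$$
Every function $k_*+k_\psi$ has all the required properties, except possibly the approximation. The map $\psi\mapsto k_\psi$ extends to a bounded projection of $L_2(W,R,U)$ onto $\mathcal K=\{k:E(k\mid W,U)=0\}$. Hence the functions $k_\psi$ are dense in $\mathcal K$.

Suppose first that $q>0$. The contraction $Ak=E(k\mid W,R,U_q)$ maps $\mathcal K$ into
$$\mathcal K'=\{T\in L_2(W,R,U_q):E(T\mid W,U_q)=0\},$$
and $\zeta_q-Ak_*\in\mathcal K'$. It suffices to show that $A\mathcal K$ is dense in $\mathcal K'$.

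Let $T\in\mathcal K'$ be orthogonal to $A\mathcal K$. Then $E(T\mid W,R,U)$ is a function of $(W,U)$ alone. Because $g>0$, Fubini's theorem shows that for almost every $(w,r,r')$,
$$E\{T(w,r,U_q)-T(w,r',U_q)\mid U=u\}=0\quad\text{for almost every }u.$$
The family $N(q^{1/2}u,1-q)$ is complete, so $T$ does not depend on $r$. Thus $T=E(T\mid W,U_q)=0$.

If $q=0$, drop the independent variable $U_q$ from these definitions. Orthogonality then makes $T(W,R)$ a function of $(W,U)$. As $g>0$, it is a function of $W$ alone, and hence zero. □

*Proof of Lemma 4.* If $\kappa=0$, take $\mathcal L$ to be a $1/m$-net of the unit sphere, with $m\to\infty$ so slowly that $(3m)^p\le e^{n/m}$. Now let $\kappa>0$.

**Step I: Construction for fixed $m$.** Take nested finite partitions $\Pi_m$ of $\mathbb R^d\times[0,\infty)$ that generate the Borel sets. Choose $\delta_m\in(0,1/m]$ so that, for every $l$, a Hamming ball of radius $\delta_ml$ in $\Pi_m^l$ has at most $e^{l/m}$ points.

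By the Arzelà–Ascoli theorem, there is a finite set $\mathcal T_m$ of continuous, strictly positive channels into $\Pi_m$ with the following property. Every channel $P'$ with $\|P'_u-P'_{u'}\|_1\le m|u-u'|^{1/2}$ satisfies $E\|P'_U-P_U\|_1\le\delta_m/m$ for some $P\in\mathcal T_m$.

Choose $\kappa_m$ strictly between $\kappa(1+m^{-1/2})$ and $\kappa(1+2m^{-1/2})$ so that $\mathcal I_P-\kappa_mc$ has a unique maximizer $q_P$ for each $P\in\mathcal T_m$. Use $l=\lceil p/\kappa_m\rceil$ training observations. For large $n$, this leaves at least $n/(4m^{1/2})$ unused.

Let $y\in\Pi_m^l$ record the cells of the $\tilde O_i$. Consider each $P\in\mathcal T_m$ and each string $y'$ within Hamming distance $\delta_ml$ of $y$. Draw $m$ independent vectors from the posterior of the Bayesian model for $P$, given $(Z_{1:l},y')$. Put their $2^m$ signed sums, normalized, into $\mathcal L$. For large $n$,
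$$|\mathcal L|\le|\mathcal T_m|2^me^{n/m}\le e^{2n/m}.$$

**Step II: The list contains a good direction.** By (S1.1), the true channel $P'$ from $U$ to the cell of $\tilde O$ satisfies the Hölder condition above once $m$ exceeds a constant. Let $P\in\mathcal T_m$ approximate it. Let $\varrho$ be the length of an independent $N(0,I_p/p)$ vector.

Couple $y$ maximally, coordinate by coordinate, with a string $y^*$ whose entries are conditionally independent with laws $P_{\varrho a^TZ_i}$. For large $n$, the expected fraction of mismatches is at most $\delta_m/m$. By Markov's inequality, $y^*$ is among the strings examined with probability at least $1-1/m$.

By rotation invariance, the inner products among $\varrho a$ and the draws $a^{(1)},\dots,a^{(m)}$ attached to $(P,y^*)$ are distributed as in the Bayesian model. In that model, two posterior draws have the same joint law as the truth and one draw. If $q_P>0$, Lemma 1 therefore shows that for large $n$, with probability at least $1-1/m$,
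$$|a^Ta^{(j)}|\ge q_P-1/m,\qquad |a^{(j)T}a^{(j')}|\le q_P+1/m\quad(j\ne j'),\qquad\|a^{(j)}\|^2\le2.$$
Choose the signs that align each draw with $a$. The resulting member of the list gives
$$q'\ge\frac{(q_P-1/m)_+^2}{q_P+3/m}\ge q_P-\frac5m.$$
The same bound is trivial if $q_P=0$.

For each $m$, the requirements that $n$ be large involve only $(p_n)$ and the finitely many channels in $\mathcal T_m$. We can therefore let $m=m_n\to\infty$ slowly enough to meet them all, independently of the true law.

**Step III: Identifying the limit.** By (S3.1), $P$ is within $o(1)$, in mean total variation, of the channel from $U$ to $[O]_m$ under $f_0$. Truncating $U$ shows that the expected conditional variances in (S1.3) for these two channels differ by $o(1)$, whatever the number of cells. By martingale convergence, those for $[O]_m$ tend to those for $O$.

Hence $\mathcal I_P\to\mathcal I$ uniformly on compact subsets of $[0,1)$. Any limit point of $q_P$ below $q_\kappa$ would then maximize $\mathcal I-\kappa c$, contrary to Assumption 3. Thus $\liminf q_P\ge q_\kappa$, and the lemma follows. □

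## Bibliography

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences 116*, 5451–5460. Full version, arXiv:1708.03395.

Belloni, A., V. Chernozhukov, and K. Kato (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association 114*, 749–758.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics 10*, 1224–1233.

Celentano, M. and M. J. Wainwright (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv preprint.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory 25*, 793–805.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

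Hahn, J. (2002). Optimal inference with many instruments. *Econometric Theory 18*, 140–168.

Jiang, K., R. Mukherjee, S. Sen, and P. Sur (2022). A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv preprint.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics 26*, 755–770.

Li, Y. and X. He (2024). Pseudo-Bayesian approach for quantile regression inference: Adaptation to sparsity. *Statistica Sinica*, with Supplementary Material. arXiv:2111.00642.

Newey, W. K. and J. L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory 6*, 295–317.

Newey, W. K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. *Econometrica 77*, 687–719.

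Payaró, M. and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory 55*, 3613–3628.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics 14*, 1139–1151.

Yang, Y., H. J. Wang, and X. He (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review 84*, 327–344.

Zhao, Q. (2001). Asymptotically efficient median regression in the presence of heteroskedasticity of unknown form. *Econometric Theory 17*, 765–784.
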